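# Sharpness-diversity trade-off: a short proof by choosing signs

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2024) describe a trade-off between sharpness and diversity in ensembles trained with sharpness-aware minimization (SAM). For Gaussian least squares, their main theorem computes the diversity and bounds the sharpness on both sides. We give a shorter proof that reduces the problem to one random eigenvalue of the Hessian. The lower bound comes from testing the loss on the teacher vector with some coordinate signs flipped. This needs neither a smallest singular value estimate nor the variance of a random quadratic form. It also improves the curvature term and works for every sample size and dimension. The remainder in the published lower bound is missing a scale factor, which we restore and show to be necessary. We also prove the companion theorem on training with data subsets.

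## 1 Introduction

Two quantities are often used to explain the test performance of an ensemble: the sharpness of the loss around each member (Foret et al., 2021) and the diversity of the members' predictions (Ortega et al., 2022). Lu et al. (2024) found that lowering the first tends to lower the second. Their Theorem 1 quantifies both for SAM on Gaussian least squares. Their Theorem 2 treats members trained on different subsets of the data and motivates their SharpBalance method.

Their proof of Theorem 1 unrolls SAM into a matrix series, sums it through a singular value decomposition, and obtains the diversity as error minus squared bias. For the lower bound on sharpness, it perturbs along the gradient. The curvature in that direction is controlled by the smallest singular value of the data matrix. The length of the gradient is controlled by the variance of a random quadratic form.

**Choosing signs.** We perturb in a different direction. In an eigenbasis of the Hessian, flipping the sign of a coordinate does not change the quadratic part of the loss increment. We therefore start from the teacher vector and choose signs that make every term of the linear part nonnegative. Both parts are then bounded below by averages over eigenvalues, and their expectations can be read off.

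The contributions of this paper are the following.

- **Shorter proof.** The diversity formula and the lower bound follow from rotation invariance and one scalar inequality. The upper bound, whose derivation Lu et al. omit, also uses Slepian's inequality.
- **Stronger bound.** With $n$ samples in dimension $d$, the curvature coefficient in the lower bound rises from $(\sqrt{n/d}-1)^2$ to $\max\{n/d,1\}$. The assumption $n\ge d$, made in the original proof, is not needed.
- **Exact statements.** Both theorems are proved in finite dimension. This requires two corrections to the published formulas, explained in Section 4.

Earlier work and the ideas we borrow are discussed in Appendix A.

## 2 Background

**Preliminaries.** We use the model of Lu et al. (2024) and write $n,d$ for their $n_{\rm tr},d_{\rm in}$. The training matrix $A\in\mathbb R^{n\times d}$ and the test matrix have independent $\mathcal N(0,1/d)$ entries. A fixed teacher $\theta^*\in\mathbb R^d$ generates the labels. Put
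$$W=A^TA,\qquad q=n/d,\qquad t=\|\theta^*\|,\qquad \mathcal L(\theta)=\tfrac12(\theta-\theta^*)^TW(\theta-\theta^*).$$
Here $\|\cdot\|$ is the Euclidean or operator norm. The initialization is independent of the data and satisfies $\mathbb E\theta_0=0$ and $\mathbb E\theta_0\theta_0^T=\sigma^2I$.

**Sharpness-aware minimization.** With step size $\eta>0$ and radius $\rho\ge0$, the update is
$$\theta_{k+1}=\theta_k-\eta\nabla\mathcal L\big(\theta_k+\rho\nabla\mathcal L(\theta_k)\big).$$

**Diversity and sharpness metrics.** Let $x$ be a row of the test matrix, let $\bar\theta_k=\mathbb E[\theta_k\mid A]$, and fix $\rho_0>0$. The two metrics are
$$\mathbb D(\theta_k)=\mathbb E\operatorname{Var}(x^T\theta_k\mid A,x),\qquad 
\kappa_k=\mathbb E\max_{\|\varepsilon\|\le\rho_0}\big[\mathcal L(\bar\theta_k+\varepsilon)-\mathcal L(\bar\theta_k)\big].$$

**Wishart moments.** Let $\lambda$ be chosen uniformly among the $d$ eigenvalues of $W$. Define
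$$b(z)=1-\eta z-\eta\rho z^2,\qquad \phi(i,j)=\mathbb E\big[b(\lambda)^i\lambda^j\big]. \tag{1}$$
This is the function $\phi$ of Lu et al., who display it in expanded form. They use the classical moment formula
$$\mathbb E\lambda^m=(1+O(1/d))\sum_{l=1}^mN_{m,l}\,q^l,\qquad N_{m,l}=\frac1l\binom{m-1}{l-1}\binom m{l-1},$$
valid for fixed $m\ge1$ and $q$ (Bishop et al., 2018, Corollary 3.3). Expanding $b(\lambda)^i$ in (1) and writing $m=k_2+2k_3+j$ gives their expression,
$$\phi(i,j)=\mathbf 1_{j=0}+\sum_{k_1+k_2+k_3=i}\frac{i!}{k_1!k_2!k_3!}(-\eta)^{k_2+k_3}\rho^{k_3}\sum_{l=1}^m(1+O(1/d))N_{m,l}\,q^l. \tag{2}$$
Our proofs of the two theorems use only (1).

## 3 Theoretical Analysis of the Trade-off

We state the result for the full dataset first, and then the result for subsets.

**Sharpness and diversity of SAM.** The main theorem is proved in Appendix B.1.

**Theorem 1 (Full training set).** *For all $n,d\ge1$ and $k\ge0$,*
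$$\mathbb D(\theta_k)=\phi(2k,0)\,\sigma^2$$
*and*
$$\frac{\rho_0^2}{2}\max\{q,1\}+\rho_0t\sqrt{\phi(2k,2)}-G_*\ \le\ \kappa_k\ \le\ \frac{\rho_0^2}{2}(\sqrt q+1)^2+\rho_0t\sqrt{\phi(2k,2)},$$
*where*
$$G_*=\rho_0t\,\frac{\phi(4k,4)-\phi(2k,2)^2}{2\,\phi(2k,2)^{3/2}}.$$

The diversity formula and the upper bound are exactly those of Lu et al. The lower bound improves their curvature term, since $\max\{q,1\}>(\sqrt q-1)^2$. The quantity $G_*$ is their remainder with its scale factor restored.

**Training with data subsets.** Split the rows of $A$ into $S$ equal blocks $A_1,\dots,A_S$, and let $r=n/(Sd)$. Each member draws an independent uniform index $s$ and runs SAM on $A_s$. The conditional mean and variance in Section 2 now include the choice of $s$, while sharpness is still measured with the full loss.

Let $\phi'$ be the function (1) for a single block. We abbreviate
$$a_j=\phi'(k,j),\qquad c_j=\phi'(2k,j),\qquad \mu=\phi'(0,2)=r(1+r+1/d),$$
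and write $(S)_m=S(S-1)\cdots(S-m+1)$.

**Theorem 2 (Random subset).** *In this setting,*
$$\mathbb D(\theta_k)=c_0\sigma^2+\frac{S-1}{dS}(c_0-a_0^2)\,t^2,\qquad 
\kappa_k\le\frac{\rho_0^2}{2}(\sqrt q+1)^2+\frac{\rho_0t}{S}\sqrt C,$$
*where*
$$C=Sc_2+(S)_2\big(2rc_1+2a_0a_2+\mu c_0+2a_1^2\big)+\tfrac32(S)_3\big(\mu a_0^2+r^2c_0+2ra_0a_1\big)+(S)_4\,r^2a_0^2.$$

The proof is in Appendix B.2.

## 4 Comparison with the Published Bounds

All comparisons refer to the July 2024 arXiv version of Lu et al.

**The remainder in Theorem 1.** For $t>0$, the published lower bound is
$$\kappa_k\ge\frac{\rho_0^2}{2}(\sqrt q-1)^2+\rho_0t\sqrt{\phi(2k,2)}-G,\qquad G=\frac{G_*}{\rho_0t^2}. \tag{3}$$
Its derivation scales the variance of a quadratic form in $\theta^*$ by $t^2$ instead of $t^4$, and it drops a factor $\rho_0$. Restoring both factors turns $G$ into $G_*$.

Some correction is unavoidable. Take $n=d=1$, $k=0$, $\rho_0=1$ and $t=10$. Then $\kappa_0=10.5$, while $\phi(0,2)=3$ and $\phi(0,4)=105$ make the right side of (3) larger than $16$.

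One could also read (3) asymptotically, with the factors $1+O(1/d)$ in (2) left unspecified. The next proposition covers both readings. It is proved in Appendix C and is not used for the theorems.

**Proposition 1 (The published remainder).**

*(a) Inequality (3) holds whenever $\rho_0t^2\le1$.*

*(b) For any fixed $n,d,k,\eta,\rho,\rho_0$, inequality (3) fails for all sufficiently large $t$.*

*(c) Fix $k,\eta,\rho,q$ and let $d\to\infty$. If $\phi(2k,2)$ is multiplied by a suitable factor $1+O(1/d)$, then (3) holds for all $\rho_0$ and $\theta^*$, even with $G=0$.*

**The constant in Theorem 2.** The published $C$ is ours with the second moment $\mu$ replaced by its limit $r(1+r)$. The two agree up to the factors $1+O(1/d)$ allowed in (2). Appendix C shows that the replacement cannot be made in an exact statement.

## 5 Conclusion

In this model, the diversity and the lower bound on sharpness reduce to moments of one random eigenvalue. The key step is to test the loss in a direction whose expected curvature is known exactly. Of the extreme eigenvalues, only the largest enters. It has to, since $\kappa_k=\frac12\rho_0^2\,\mathbb E\|A\|^2$ when $\theta^*=0$.

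**Limitations.** Like the original, our analysis concerns Gaussian data, a quadratic loss and unnormalized SAM. It does not address the experiments of Lu et al. on neural networks.

# Appendix

## A Related work

**SAM and ensembling.** Apart from the changes described above, Theorems 1 and 2 are due to Lu et al. (2024), and we know of no other proof of them. Their analysis builds on Behdin and Mazumder (2023), who study the bias, variance and sharpness of SAM for a fixed design. We keep their separation of the loss increment into a curvature term and a gradient term. The error recursion (5) below is the usual one for a linear iteration.

The new step in Theorem 1 is the choice of perturbation. For Theorem 2 we use the same expansion as Lu et al. They treat $C$ as the exact value of that expansion, whereas in general it is an upper bound, and we supply the two inequalities that show this. Proposition 1(c) uses their gradient perturbation.

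**Probabilistic tools.** Inequality (4) below is the pointwise form of the Jensen gap bound that Lu et al. take from Gao et al. (2017). Bounding a first absolute moment through the second and fourth moments is the fourth moment method (Berger, 1997). Proposition 2 is a special case of the squared Chevet inequality of Frangella et al. (2021, Proposition B.3). Its proof by Gaussian comparison is also known and goes back to Chevet and Gordon. We include it because the familiar bound $\mathbb E\|A\|\le\sqrt q+1$ does not imply it.

## B Proof of Theorems in Section 3

We need two standard facts. The first follows from $2z-3z^2+z^4=z(z-1)^2(z+2)\ge0$ for $z\ge0$. Let $Y$ have moments $m_2=\mathbb EY^2>0$ and $m_4=\mathbb EY^4<\infty$. Substituting $z=|Y|/\sqrt{m_2}$ and taking expectations gives
$$\mathbb E|Y|\ge\sqrt{m_2}-\frac{m_4-m_2^2}{2m_2^{3/2}}. \tag{4}$$
The second is needed only for the upper bounds.

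**Proposition 2 (Largest eigenvalue).** $\mathbb E\|A\|^2\le(\sqrt q+1)^2$.

*Proof.* Slepian's inequality (Vershynin, 2018, Theorem 7.2.1) says the following. If two centered Gaussian processes have equal variances, and every covariance of the first is at least the corresponding covariance of the second, then the supremum of the first is stochastically dominated by that of the second.

Let $\Gamma=\sqrt d\,A$. Take standard Gaussians $\gamma\in\mathbb R$, $g\in\mathbb R^n$ and $h\in\mathbb R^d$, independent of each other and of $A$. Compare the processes $v^T\Gamma w+\gamma$ and $g^Tv+h^Tw$, indexed by pairs of unit vectors. Their covariances at $(v,w)$ and $(v',w')$ differ by $(1-v^Tv')(1-w^Tw')\ge0$, which vanishes when the pairs coincide. Hence $\|\Gamma\|+\gamma$ is stochastically dominated by $\|g\|+\|h\|$. Using Jensen's inequality in $\gamma$ first and Cauchy–Schwarz last,
$$\mathbb E\|\Gamma\|^2\le\mathbb E(\|\Gamma\|+\gamma)_+^2\le\mathbb E(\|g\|+\|h\|)^2\le(\sqrt n+\sqrt d)^2.\qquad\square$$

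### B.1 Proof of Theorem 1

**Diversity.** Since $\nabla\mathcal L(\theta)=W(\theta-\theta^*)$, each SAM step multiplies $\theta-\theta^*$ by $b(W)$. Thus
$$\theta_k-\theta^*=b(W)^k(\theta_0-\theta^*), \tag{5}$$
and
$$\mathbb D(\theta_k)=\sigma^2\,\mathbb E\|b(W)^kx\|^2=\frac{\sigma^2}{d}\,\mathbb E\operatorname{tr}b(W)^{2k}=\sigma^2\phi(2k,0).$$

**The loss increment.** The law of $W$ is invariant under orthogonal conjugation. We may therefore take its eigenbasis to be uniformly random and independent of its eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. In this basis $\theta^*=tu$, where $u$ is a uniform unit vector independent of the eigenvalues.

Put $y_i=\lambda_ib(\lambda_i)^k$. By (5), $\bar\theta_k-\theta^*=-b(W)^k\theta^*$, so
$$\Delta(\varepsilon):=\mathcal L(\bar\theta_k+\varepsilon)-\mathcal L(\bar\theta_k)=\frac12\sum_i\lambda_i\varepsilon_i^2-t\sum_iy_iu_i\varepsilon_i. \tag{6}$$
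By (1), the variable $Y=\lambda b(\lambda)^k$ has $\mathbb EY^2=\phi(2k,2)>0$ and $\mathbb EY^4=\phi(4k,4)$.

**Upper bound.** Cauchy–Schwarz in (6) gives
$$\kappa_k\le\frac{\rho_0^2}{2}\,\mathbb E\|A\|^2+\rho_0t\,\mathbb E\sqrt Z,\qquad Z=\sum_iy_i^2u_i^2. \tag{7}$$
Since $\mathbb Eu_i^2=1/d$, we have $\mathbb E\sqrt Z\le\sqrt{\mathbb EZ}=\sqrt{\phi(2k,2)}$. Proposition 2 bounds the first term.

**Lower bound.** Let $p=\min\{n,d\}$, so that $\lambda_i=y_i=0$ for $i>p$. Let $v$ be the vector $(u_1,\dots,u_p,0,\dots,0)$ rescaled to unit length; if $n\ge d$, this is just $u$. For $i\le p$ we have $\mathbb Ev_i^2=1/p$ and $u_iv_i\ge u_i^2$.

Choose $\varepsilon_i=-\rho_0v_i$ if $y_i\ge0$, and $\varepsilon_i=\rho_0v_i$ otherwise. Then $\|\varepsilon\|=\rho_0$, and (6) gives
$$\kappa_k\ge\mathbb E\Big[\frac{\rho_0^2}{2}\sum_i\lambda_iv_i^2+\rho_0t\sum_i|y_i|u_i^2\Big]=\frac{\rho_0^2}{2}\cdot\frac{\mathbb E\operatorname{tr}W}{p}+\rho_0t\,\mathbb E|Y|.$$
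Here $\mathbb E\operatorname{tr}W/p=n/p=\max\{q,1\}$. Applying (4) to $Y$ finishes the proof. $\square$

### B.2 Proof of Theorem 2

Write $W_s=A_s^TA_s$, $P_s=b(W_s)^k$, $P=\sum_sP_s$ and $\tau(X)=\frac1d\mathbb E\operatorname{tr}X$. The blocks are independent, and $W=\sum_sW_s$. By rotation invariance, every polynomial $X$ in the $W_s$ satisfies $\mathbb EX=\tau(X)I$. In particular, $\mathbb EW_s=rI$ and $\mathbb EP_s=a_0I$.

**Diversity.** By (5), $\bar\theta_k-\theta^*=-P\theta^*/S$ and
$$\theta_k-\bar\theta_k=P_s\theta_0-(P_s-P/S)\theta^*.$$
Therefore
$$\mathbb D(\theta_k)=\frac1d\,\mathbb E\|\theta_k-\bar\theta_k\|^2=\sigma^2c_0+\frac{t^2}{d}\Big(c_0-\frac{\tau(P^2)}{S^2}\Big).$$
Substituting $\tau(P^2)=Sc_0+(S)_2a_0^2$ gives the formula.

**Sharpness.** The gradient of $\mathcal L$ at $\bar\theta_k$ is $-WP\theta^*/S$. Arguing as in (7), it suffices to show that $\tau(W^2P^2)\le C$. This is an equality for $S=1$, so let $S\ge2$.

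Expand $\tau(W^2P^2)=\sum_{i,j,l,m}\tau(W_iW_jP_lP_m)$ and group the terms by which indices coincide. A factor whose index occurs once can be replaced by its mean. With $\chi=\tau(W_1W_2P_1P_2)$, the groups contribute as follows.

| Indices | Contribution |
|---|---|
| all equal | $Sc_2$ |
| exactly three equal | $(S)_2(2rc_1+2a_0a_2)$ |
| two pairs | $(S)_2(\mu c_0+a_1^2+\chi)$ |
| exactly one pair | $(S)_3(\mu a_0^2+r^2c_0+4ra_0a_1)$ |
| all distinct | $(S)_4r^2a_0^2$ |

Subtracting their sum from $C$ leaves
$$C-\tau(W^2P^2)=(S)_2(a_1^2-\chi)+\tfrac12(S)_3\,\tau\big((a_0W_1-rP_1)^2\big). \tag{8}$$
The last term is nonnegative, so it remains to prove $\chi\le a_1^2$.

An orthogonally invariant tensor of order four is a linear combination of the three products of two Kronecker deltas. Since $W_2$ is symmetric, there are scalars $\alpha,\beta$ with
$$\mathbb E\big[(W_2)_{ij}(P_2)_{lm}\big]=\alpha\,\delta_{ij}\delta_{lm}+\beta(\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl}).$$
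Contracting indices gives, for any fixed symmetric $X$,
$$\mathbb E[W_2XP_2]=(\alpha+\beta)X+\beta(\operatorname{tr}X)I,\qquad \tfrac1d\,\mathbb E[\operatorname{tr}W_2\operatorname{tr}P_2]=\alpha d+2\beta.$$
Taking $X=I$ shows that $a_1=\alpha+(d+1)\beta$. Conditioning on the first block and taking $X=P_1$ then gives
$$\chi=(\alpha+\beta)a_1+\beta(\alpha d+2\beta)=a_1^2-(d-1)(d+2)\beta^2\le a_1^2.\qquad\square$$

## C Proofs for Section 4

### C.1 Proof of Proposition 1

The variable in (7) can be written as $Z=\|Wb(W)^ke\|^2$, where $e=\theta^*/t$. Its law does not depend on $\theta^*$.

**(a)** If $\rho_0t^2\le1$, then $G\ge G_*\ge0$, and Theorem 1 implies (3).

**(b)** As a polynomial in the entries of $A$, the variable $Z$ vanishes at $A=0$ and has positive mean. It is therefore not almost surely constant, so $\mathbb E\sqrt Z<\sqrt{\phi(2k,2)}$. Since $G\to0$ as $t\to\infty$, the right side of (3) eventually exceeds the right side of (7).

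**(c)** In (6), take $\varepsilon_i=-\rho_0y_iu_i/\sqrt Z$. This vector has norm $\rho_0$ and is supported on the first $p$ coordinates, so
$$\kappa_k\ge\tfrac12\rho_0^2\,\mathbb E\lambda_p+\rho_0t\,\mathbb E\sqrt Z.$$
Gordon's bound $\mathbb E\sqrt{\lambda_p}\ge|\sqrt q-1|$ (Davidson and Szarek, 2001, Theorem II.13) gives $\mathbb E\lambda_p\ge(\sqrt q-1)^2$.

The Gaussian Poincaré inequality (Boucheron et al., 2013, Theorem 3.20) gives $\operatorname{Var}Z\le d^{-1}\mathbb E\|\nabla_AZ\|_F^2$. Now $Z$ is a fixed linear combination of terms $e^TW^me$, and the gradient of each has Frobenius norm at most $2m\|A\|^{2m-1}$. The proof of Proposition 2, with higher powers in place of squares, bounds each moment of $\|A\|$ uniformly in $d$. Hence $\operatorname{Var}Z=O(1/d)$.

By (2), $\mathbb EZ=\phi(2k,2)$ converges to the integral of $z^2b(z)^{2k}$ against the Marchenko–Pastur law. This limit is positive, because that law has an absolutely continuous part. Applying (4) to $\sqrt Z$ yields
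$$\mathbb E\sqrt Z\ge(1-O(1/d))\sqrt{\phi(2k,2)},$$
with a constant independent of $\rho_0$ and $\theta^*$. $\square$

### C.2 The second moment in Theorem 2

Take $d=1$, $S=2$, $n=40$, $k=1$, $\eta=1/40$ and $\rho=0$. Then $W$ is chi-squared with $40$ degrees of freedom, and $WP=40-(W-40)^2/40$ has mean $38$ and variance $9.2$. The right side of (8) vanishes, so $C=38^2+9.2$.

Replacing $\mu$ by $r(1+r)$ lowers $C$ by $40c_0\ge40a_0^2=10$, to a value below $38^2$. On the other hand, $\kappa_k\ge\frac12\rho_0t\,\mathbb E|WP|\ge19\rho_0t$. With that replacement, the upper bound therefore fails for large $t$.
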